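# Sharp Convergence Rates for Bid–Ask Martingale Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single maturity, Liang, Nutz, Sheng and Tissot-Daguette showed that Bid–Ask Martingale Optimal Transport approaches its frictionless limit linearly in the spread $\varepsilon$ for differences of convex Lipschitz payoffs, and at rate $\sqrt\varepsilon$ for digital options. We determine how far these rates extend to several maturities. The bid and ask marginals are log-normal mixtures with a strictly increasing term structure, deformed linearly toward the mid. The linear rate persists for convex Lipschitz payoffs, but fails for concave ones. Consider functions $\omega$ with $\omega(\varepsilon)/\sqrt\varepsilon$ nondecreasing and $\omega(\varepsilon)/\varepsilon$ nonincreasing. Such a function is the exact rate of a concave Lipschitz payoff on two dates if and only if $\int_0^1\omega(\varepsilon)^2\varepsilon^{-2}d\varepsilon<\infty$, and this condition is necessary for every Lipschitz payoff. Each exponent in $(1/2,1)$ is attained by a minimum of finitely many affine functions. Each exponent in $(0,1/2)$ is attained by a finite portfolio of two-date digital options that pay on closed sets.

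## 1 Introduction

Martingale Optimal Transport (MOT) [5] bounds the price of a claim $h(X_1,\dots,X_N)$ by maximizing its expectation over martingales with given marginals. In the Bid–Ask MOT (BAMOT) problem of Liang, Nutz, Sheng and Tissot-Daguette [13], the law of $X_i$ may lie anywhere between a bid marginal and an ask marginal in convex order. The resulting value is the cost of superhedging $h$ when every call in the hedge pays its spread.

### 1.1 The Cost of a Small Spread

Multiply all spreads by $\varepsilon\in[0,1]$, keep the mid prices fixed, and write $P_\varepsilon(h)$ for the BAMOT value. We study the *premium*
$$R_h(\varepsilon)=P_\varepsilon(h)-P_0(h).$$
For $N=1$, two estimates are given in [13, Propositions 4.5 and 4.6]. The premium is $O(\varepsilon)$ if $h$ is a difference of convex Lipschitz functions. It is $O(\sqrt\varepsilon)$ if $h$ is upper semicontinuous with bounded variation and the mid marginal has a bounded density. Rates for several maturities are left open there.

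With one maturity, the frictionless hedge is the payoff itself. With two, it can be much rougher than the payoff. Suppose that an optimal model, given $X_1=x$, either stays at $x$ or jumps to one of two points. The hedge is then exact at three points, which imposes a linear relation on the static profile $\psi$. If one jump target moves twice as fast as $x$, the relation can take the form
$$\psi(u)=p\,[\psi(2u)+k(2u)],\qquad u\in\mathbb R/\mathbb Z,$$
where $k$ comes from the payoff. For a tent function $k$, the solution $\sum_{n\ge1}p^nk(2^nu)$ is a function of Takagi type. When $p>1/4$, it contains an infinite gross notional of calls.

### 1.2 Contributions

All results hold in the log-normal mixture markets of Assumption 2.1, for any $N\ge2$. These include the Black–Scholes market of [13, Section 5.2].

On the negative side, both single-maturity rates fail for contracts on two dates with finitely many pieces (Theorem 5.1). For every $\alpha\in(1/2,1)$, there is a concave piecewise affine payoff with $R_h(\varepsilon)\asymp\varepsilon^\alpha$. For every $\alpha\in(0,1/2)$, the same holds for a finite long portfolio of digital options paying on closed sets.

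On the positive side, Theorem 3.2 shows that convex Lipschitz payoffs keep the linear rate. This covers Asian, lookback and forward-start calls. It also shows that every Lipschitz payoff satisfies
$$\int_0^1\frac{R_h(\varepsilon)^2}{\varepsilon^2}\,d\varepsilon<\infty. \tag{1}$$

Our main result, Theorem 5.3, states that (1) is the only restriction among rates between linear and square-root (Definition 5.2), even for concave payoffs on two dates. For example, $\sqrt\varepsilon\,|\log\varepsilon|^{-\theta}$ occurs if and only if $\theta>1/2$. Recall that $-P_\varepsilon(h)$ is the subhedging price of $-h$. Thus the seller's price of a convex Lipschitz claim always converges linearly, whereas the buyer's price can converge at any of these rates.

### 1.3 Related Literature

The closest results are those of [13] quoted above. That paper also proves convergence without a rate for general $N$. Qualitative stability of MOT on the line is due to [3, 17]. De March [9, Proposition 5.1] gives a quantitative estimate assuming Lipschitz dual optimizers. Mattesini and Wiesel [14] obtain Hölder estimates in the 1-Wasserstein distance for two marginals in any dimension and Lipschitz costs. Their hypotheses force the first marginal to have bounded support. Moreover, the Wasserstein distance is not comparable to the spread [13, Section 4.2]. Rates for a different friction, price impact in the underlying, are derived in [4]. We know of no earlier example of the exponents in Theorem 5.1.

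Several of our tools come from earlier work. The existence of a regular hedge (Lemma 3.1) adapts the convex moderators of [8, 15] and the envelope arguments of [7]. Optimal couplings on three graphs, built from a dual solution, appear in [6]. Ambrosio and Pratelli [2] use a dynamical system to build a counterexample in classical transport. See [1] for Takagi functions. The proof of (1) is a dyadic square-function estimate in the spirit of [10, 12]. The sparse choice of scales in Theorem 5.3 is a standard device of interpolation theory; cf. [11].

### 1.4 Notation

We write $[N]=\{1,\dots,N\}$, $\nu(f)=\int f\,d\nu$ and $c_\nu(K)=\int(x-K)^+\nu(dx)$. Two finite measures on $\mathbb R_+$ with equal mass and mean are in convex order when their call functions are ordered. By Strassen's theorem [16], they then admit a martingale coupling. The positive constants $c,C$ may depend on the market and the payoff, but not on $\varepsilon$. The relation $f\asymp g$ means $cg\le f\le Cg$ for all small $\varepsilon$.

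**Organization.** Section 2 specifies the market and Section 3 proves the upper bounds. Section 4 constructs payoffs with prescribed hedges, from which Section 5 derives the examples. Section 6 concludes. Appendix A contains the proof of Lemma 3.1.

## 2 The Bid–Ask Premium

### 2.1 Bid and Ask Marginals

Let $\mu_i^{\rm b},\mu_i^{\rm a}$ be the bid and ask marginals at date $i$. Let $\mu_i$ be their average, with call function $c_i$ and density $\rho_i$. The half-spread is $s_i=(c_{\mu_i^{\rm a}}-c_{\mu_i^{\rm b}})/2$. The following assumption, modeled on the calibration in [13, Section 2.1], is in force throughout.

**Assumption 2.1.** We have $N\ge2$. For each $i$, the laws $\mu_i^{\rm b},\mu_i^{\rm a}$ are finite mixtures of nondegenerate log-normal laws and have mean $x_0$. They share their weights and component means, and each bid component has strictly smaller log-variance than its ask counterpart. Moreover, $c_1<\dots<c_N$ on $(0,\infty)$, and the largest log-variance in $\mu_i^{\rm a}$ is strictly increasing in $i$.

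We use three consequences.

- **(M1)** The density $\rho_i$ is smooth and positive. It decays faster than any power at $0$ and $\infty$, as do its first two derivatives.
- **(M2)** $0<s_i(K)\le CK^2\rho_i(K)$ for $K>0$.
- **(M3)** For $i\ge2$ and large $K$, we have $\mu_i([2K,\infty))>\mu_{i-1}((K,\infty))$ and $\mu_i((0,\frac1{2K}])>\mu_{i-1}((0,\frac1K))$.

For (M2), note that the derivative of a Black–Scholes price in the log-variance is $K^2/2$ times the density. Between the bid and ask variances, this density is at most a constant times the ask density. Property (M3) holds because the largest log-variance governs both tails.

As in [13, Section 5.3], we replace $\mu_i^{\rm s}$ by $(1-\varepsilon)\mu_i+\varepsilon\mu_i^{\rm s}$ for ${\rm s}\in\{{\rm b},{\rm a}\}$. The bid–ask distance of [13] is then proportional to $\varepsilon$, and the admissible laws of $X_i$ are
$$\mathcal B_i(\varepsilon)=\{\nu:\ |c_\nu-c_i|\le\varepsilon s_i\text{ on }\mathbb R_+\}.$$
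They have mean $x_0$ and finite variance. They have no atom at $0$, since $s_i(K)=o(K)$. The value $P_\varepsilon(h)$ is the supremum of $\mathbb E_{\mathbb Q}[h]$ over martingale laws $\mathbb Q$ with $i$-th marginal in $\mathcal B_i(\varepsilon)$ for all $i$. Mixing such laws shows that $R_h$ is concave. It is also nondecreasing.

### 2.2 Vanilla Payoffs

For a function $f$ of one variable, set
$$E_i(f,\varepsilon)=\sup_{\nu\in\mathcal B_i(\varepsilon)}|(\nu-\mu_i)(f)|.$$
If $g(x)=\sum_ig_i(x_i)$, then clearly
$$|R_{h+g}(\varepsilon)-R_h(\varepsilon)|\le\sum_iE_i(g_i,\varepsilon). \tag{2}$$
Call $f$ *moderate* if it is locally Lipschitz on $(0,\infty)$ with $|f'(x)|\le C(1+|\log x|)$. The next lemma is a variant of the single-maturity estimates in [13].

**Lemma 2.2.**

(i) *If $f$ is moderate and $f''$ is a Radon measure on $(0,\infty)$, then $E_i(f,\varepsilon)\le\varepsilon\int s_i\,d|f''|$.*

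(ii) *$E_i(\mathbf 1_I,\varepsilon)\le C\sqrt\varepsilon$, uniformly over intervals $I$.*

*Proof.* With $G=c_\nu-c_i$, Fubini's theorem gives $(\nu-\mu_i)(f)=-\int f'G'\,dK$. Integration by parts yields (i), as the boundary terms vanish by (M1) and (M2). For (ii), enclose the indicator of a half-line between two call spreads of width $\sqrt\varepsilon$. Then use (i) and the boundedness of $\rho_i$ and $s_i$. ∎

## 3 Upper Bounds

We bound the premium by the cost of trading a frictionless optimal hedge. The following lemma, proved in Appendix A, provides that hedge.

**Lemma 3.1.** *Let $h:\mathbb R_+^N\to\mathbb R$ be Lipschitz. There are moderate functions $\psi_1,\dots,\psi_N$ such that $\sum_i\mu_i(\psi_i)=P_0(h)$ and*
$$\mathbb E[h(Y)]\le\sum_i\mathbb E[\psi_i(Y_i)] \tag{3}$$
*for every strictly positive, square-integrable martingale $Y$. In particular, $R_h(\varepsilon)\le\sum_iE_i(\psi_i,\varepsilon)$.*

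**Theorem 3.2 (Upper Bounds).** *Let Assumption 2.1 hold and let $h:\mathbb R_+^N\to\mathbb R$ be Lipschitz.*

(i) *The premium satisfies (1). In particular, $R_h(\varepsilon)=o(\sqrt\varepsilon)$.*

(ii) *If $h$ is convex, then $R_h(\varepsilon)\le C\varepsilon$.*

*Proof.* (i) Since $R_h$ is nondecreasing, both assertions follow once $(2^nE_i(f,4^{-n}))_{n\ge1}\in\ell^2$ for every moderate $f$.

Let $g$ interpolate $f$ affinely between the points $2^l$, $l\in\mathbb Z$. Its slope jumps by at most $C(1+|l|)$ at $2^l$, so $E_i(g,\varepsilon)\le C\varepsilon$ by Lemma 2.2. It remains to treat $f_l=(f-g)\mathbf 1_{[2^l,2^{l+1}]}$.

Identify $[2^l,2^{l+1}]$ with $[0,1]$ and take the Faber–Schauder expansion
$$f_l=\sum_{m\ge0}\sum_{I\in\mathcal D_m}t_Iw_I.$$
Here $\mathcal D_m$ consists of the dyadic intervals of length $2^{-m}$, and $w_I$ is the tent of height one on $I$. The derivatives $w_I'$ are orthogonal. Hence the numbers $\sigma_m=(2^m\sum_{I\in\mathcal D_m}t_I^2)^{1/2}$ satisfy $\|\sigma\|_{\ell^2}\le C2^l(1+|l|)$.

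Let $\kappa_l$ be the maximum of $x\rho_i(x)$ on $[2^{l-1},2^{l+2}]$, and let $\nu\in\mathcal B_i(4^{-n})$. Lemma 2.2(i) and (M2) give
$$|(\nu-\mu_i)(w_I)|\le C\kappa_l4^{-n}2^m\quad(I\in\mathcal D_m),\qquad(\nu+\mu_i)(I')\le C\kappa_l2^{-n}\quad(I'\in\mathcal D_n).$$
For the second bound, dominate $\mathbf 1_{I'}$ by a trapezoid supported on the concentric interval of triple length.

By the Cauchy–Schwarz inequality, a level $m\le n$ contributes at most $C\kappa_l4^{-n}2^m\sigma_m$ to $|(\nu-\mu_i)(f_l)|$. A level $m>n$ contributes at most
$$C\kappa_l2^{-n}\sum_{I'\in\mathcal D_n}\ \max_{I\in\mathcal D_m,\,I\subset I'}|t_I|\le C\kappa_l2^{-n}2^{(n-m)/2}\sigma_m.$$
Thus $2^nE_i(f_l,4^{-n})\le C\kappa_l\sum_m2^{-|m-n|/2}\sigma_m$. By Young's inequality, the $\ell^2$ norm of this sequence is at most $C\kappa_l2^l(1+|l|)$. These bounds are summable over $l\in\mathbb Z$ by (M1).

(ii) For $0<t<1/2$, write
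$$D_tf(x)=f((1+t)x)+f((1-t)x)-2f(x).$$
Let $X$ be optimal for $P_0(h)$ and let $Z$ be an independent symmetric sign. Fix $i$ and put $B=\{D_t\psi_i<0\}$. Define
$$Y_j=X_j\quad(j<i),\qquad Y_j=X_j\big(1+tZ\mathbf 1_B(X_i)\big)\quad(j\ge i).$$
This is a positive martingale when $Z$ is revealed at date $i$. Since $\mathbb E[Y\mid X]=X$, Jensen's inequality gives $\mathbb E[h(Y)]\ge P_0(h)$. By (3), we get $\sum_{j\ge i}\mathbb E[\mathbf 1_B(X_i)D_t\psi_j(X_j)]\ge0$, and hence
$$\mu_i\big((D_t\psi_i)^-\big)\le\sum_{j>i}\mu_j(|D_t\psi_j|).$$
On the other hand, $\lambda\mapsto\int\psi_i(y)\rho_i(y/\lambda)\lambda^{-1}dy$ is $C^2$ by (M1), so $|\mu_i(D_t\psi_i)|\le Ct^2$. Backward induction on $i$ yields $\mu_i(|D_t\psi_i|)\le Ct^2$.

As $t\downarrow0$, the functions $t^{-2}D_t\psi_i$ converge to $x^2\psi_i''$ in distributions. Therefore $\psi_i''$ is a Radon measure with $\int x^2\rho_i\,d|\psi_i''|<\infty$. We conclude by (M2) and Lemma 2.2(i). ∎

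## 4 Payoffs with Prescribed Hedges

This section turns a recursively defined function into the optimal static hedge of a payoff $h(x,y)$, where $x=X_1$ and $y=X_2$. Proposition 4.2 then bounds the premium from both sides.

### 4.1 Schemes

A *scheme* is a directed graph with vertex set $V$, a root $o$, levels $|z|\in\mathbb N_0$ with $|o|=0$, bounded weights $a_z\ge0$, and parameters $1/4<p<q\le1$. Each vertex $z$ has two distinct successors $z0$ and $z1$. For $e\in\{0,1\}$, the edge $\gamma=(z,e)$ has *head* $ze$. Each vertex is the head of at most two edges. We use two kinds of scheme.

- **(F)** $V=\{0,1\}^2$, with $|(m,e')|=m$ and $(m,e')e=(1-m,e)$. Here $q=1$ and $a_z\equiv1$.
- **(I)** Each edge raises the level by one, and the number of vertices of level $m$ is at most polynomial in $m$. Here $p=3/4$ and $q=7/8$, so that $2pq>1$.

Let $w(v)=(1-|2v-1|)^+$. We also fix two functions $k,b$ on $[0,1]$. In the *continuous case*, $k=b=w$. In the *digital case*, used only with (F), $k=\mathbf 1_{[1/4,3/4]}$ and $b=1$.

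Extend $k$ periodically. For $u\in[0,1]$ with binary digits $e_1,e_2,\dots$, set
$$\psi_z(u)=\sum_{n\ge1}p^na_{ze_1\cdots e_n}\,k(2^nu). \tag{4}$$
Since $k(0)=0$, this does not depend on the choice of expansion, and $\psi_z(0)=\psi_z(1)=0$. Moreover,
$$\psi_z\Big(\frac{v+e}2\Big)=p\,[\psi_{ze}(v)+a_{ze}k(v)],\qquad v\in[0,1]. \tag{5}$$

For a constant $L$, put $L_z=L$ in (F) and $L_z=L(2p)^{-|z|}$ in (I). In the continuous case we require
$$a_z\le L_z\quad\text{and}\quad\operatorname{Lip}(\psi_z)\le L_z\qquad\text{for all }z\in V. \tag{6}$$
In the digital case we take $L=\sum_{n\ge1}p^n$. In both cases, $0\le\psi_{ze}\le L_zb$.

### 4.2 Strikes

The ratio $\rho_1/\rho_2$ is continuous and takes values on both sides of $1$. Hence there is a compact interval $U\subset(0,\infty)$, with midpoint $K_0$, on which
$$0<\delta:=\rho_1-\rho_2\le\tfrac14(1-p/q)\min_U\rho_2. \tag{7}$$
Fix $D>0$ so small that $K_0\pm2D'\in U$, where $D'=D\frac{1+p}{1-p}>\frac53D$.

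Given a small $r>0$ and offsets $d_z\in[0,Cr]$, let $r_z=rq^{|z|}$ and
$$y_z(u)=K_0+(-1)^{|z|}(D+d_z+r_zu),\qquad J_z=y_z([0,1]),\qquad J=\bigcup_zJ_z.$$
For an edge $\gamma=(z,e)$, define the affine maps
$$\xi_\gamma^0(v)=y_z\Big(\frac{v+e}2\Big),\qquad\xi_\gamma^1(v)=y_{ze}(v),\qquad\xi_\gamma^2=\frac{\xi_\gamma^0-p\,\xi_\gamma^1}{1-p}.$$
Thus $\xi_\gamma^0=p\xi_\gamma^1+(1-p)\xi_\gamma^2$. The absolute slopes are $r_z/2$, $qr_z$ and $r_z(\frac12+pq)/(1-p)$, which all lie in $[r_z/2,Cr_z]$. On $[-1,2]$, the three maps stay within $C_0r$ of
$$\bar\xi_\gamma^0=K_0+(-1)^{|z|}D,\qquad\bar\xi_\gamma^1=K_0-(-1)^{|z|}D,\qquad\bar\xi_\gamma^2=K_0+(-1)^{|z|}D',$$
where $C_0$ does not depend on $r$. We choose the offsets so that:

- **(S1)** the intervals $y_z([-1,2])$ are pairwise disjoint;
- **(S2)** the intervals $\xi_\gamma^2([-1,2])$ are disjoint for edges with different heads.

In (F), take $d_{(m,e)}=Cre$ with $C$ large. This works because the position of $\xi_\gamma^2$ is determined by $d_z+pd_{ze}$, which takes the four distinct values $Cr\{0,p,1,1+p\}$ on each side of $K_0$.

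In (I), choose the offsets one at a time, in order of level. Consider the requirements between $z$ and an earlier vertex $z'$, including those between edges with these heads. Since $r_z\le r_{z'}$, they exclude a set of values of $d_z$ of measure at most $Cr_{z'}$. As $\sum_{z'}r_{z'}=O(r)$, an admissible offset of size $O(r)$ remains.

Let $W$ and $W'$ be the closed $C_0r$-neighborhoods of $\{K_0\pm D\}$ and $\{K_0\pm D'\}$. For small $r$, the eight intervals forming $W$, $W'$ and $W\pm D/2$ are disjoint and lie in $U$. Define the static profile $\psi\ge0$ by
$$\psi(y_z(u))=\psi_z(u)\quad(u\in[0,1]),\qquad\psi=0\text{ off }J.$$

### 4.3 The Payoff

For a large constant $\Lambda$, an edge $\gamma=(z,e)$ and $j\in\{0,1,2\}$, let
$$g_\gamma^j(v)=\Lambda L_z(1+\bar\xi_\gamma^j)\,b(v)+\mathbf 1_{\{j=0\}}\,p\,a_{ze}k(v),\qquad v\in[0,1].$$
The payoff will satisfy
$$h\big(\xi_\gamma^0(v),\xi_\gamma^j(v)\big)=g_\gamma^j(v),\qquad v\in(0,1). \tag{8}$$

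In the digital case, consider the function that equals $g_\gamma^j(v)$ at $(\xi_\gamma^0(v),\xi_\gamma^j(v))$, $v\in[0,1]$, and vanishes off this segment. Let $h$ be the sum of these functions over $\gamma$ and $j$. Then (8) is clear.

In the continuous case, $g_\gamma^j=\lambda_\gamma^jw$ with $\Lambda L_z\le\lambda_\gamma^j\le C\Lambda L_z$. Put $d(s)=\operatorname{dist}(s,[0,1])$ and
$$\Gamma(s,t)=\min\big\{w(s),\ w(t),\ w(s)-|s-t|+2d(s)+2d(t)\big\}.$$
This piecewise affine function has the following properties.

- $\Gamma(s,s)=w(s)$ for all $s$, and $\Gamma(s,t)\le w(s)-|s-t|$ on $[0,1]^2$.
- $\Gamma\le0$ off $(0,1)^2$. Moreover $\Gamma=0$ off $[-1,2]^2$, because $|s-t|\le1+d(s)+d(t)$.
- $\Gamma(s,t)-4d(s)-4d(t)$ is concave. Indeed, $w-2d$ is concave, so this is a minimum of three concave functions.

Define
$$h(x,y)=\sum_\gamma\sum_{j=0}^2\lambda_\gamma^j\,\Gamma\big((\xi_\gamma^0)^{-1}(x),(\xi_\gamma^j)^{-1}(y)\big). \tag{9}$$

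**Lemma 4.1.** *The payoff (9) is Lipschitz and satisfies (8). There is a concave Lipschitz payoff $\tilde h(x,y)$ with $|R_{\tilde h}(\varepsilon)-R_h(\varepsilon)|\le C\varepsilon$. For the scheme (F), $\tilde h$ is a minimum of finitely many affine functions.*

*Proof.* The summand $(\gamma,j)$ has Lipschitz constant at most $CL_z/r_z$. These constants are summable, in case (I) because $2pq>1$.

At the point in (8), property (S1) removes all edges that do not start at $z$. The separation of the centers $\bar\xi_\gamma^j$ removes the other values of $j$. The second edge out of $z$ contributes nothing: use (S1) if $j=1$, (S2) if $j=2$, and $\Gamma(s,s)=0$ for $s\notin(0,1)$ if $j=0$. This proves (8).

Define $\tilde h$ by (9) with $\Gamma(s,t)-4d(s)-4d(t)$ in place of $\Gamma$. Then $\tilde h$ is concave and Lipschitz, and in case (F) it has finitely many affine pieces. The difference $h-\tilde h$ is a convex Lipschitz function of $x$ plus one of $y$. Now apply (2) and Lemma 2.2(i). ∎

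### 4.4 The Premium

Write $\bar a_{z,n}=\max_{e_1,\dots,e_n}a_{ze_1\cdots e_n}$.

**Proposition 4.2.** *Let $\Lambda$ be large and $r$ small. For all $n\ge1$ and $\varepsilon\in(0,1]$,*
$$R_h(\varepsilon)\ge c\min(1,4^n\varepsilon)\,\Big|\int_0^1\psi_o(u)\cos(2\pi2^nu)\,du\Big|, \tag{10}$$
*with $c>0$ independent of $n$. In the continuous case,*
$$R_h(\varepsilon)\le C\varepsilon+C\sum_{z\in V}\sum_{n\ge1}p^n\bar a_{z,n}\min\big(1,4^nq^{-|z|}\varepsilon\big). \tag{11}$$
*In the digital case,*
$$R_h(\varepsilon)\le C\sqrt\varepsilon+C\sum_{n\ge1}p^n\min(1,2^n\sqrt\varepsilon). \tag{12}$$

*Proof.* *Step 1: A superhedge.* For $x\notin J$, set $A_x=0$. For $x=\xi_\gamma^0(v)$ with $\gamma=(z,e)$ and $v\in[0,1]$, let $A_x$ be the affine function determined by
$$(A_x+\psi)(\xi_\gamma^j(v))=g_\gamma^j(v) \tag{13}$$
for $j=1,2$. Then (13) also holds for $j=0$. Indeed, $\psi(\xi_\gamma^2(v))=0$ and $\bar\xi_\gamma^0=p\bar\xi_\gamma^1+(1-p)\bar\xi_\gamma^2$, so (5) gives
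$$A_x(x)=\Lambda L_z(1+\bar\xi_\gamma^0)b(v)-p\psi_{ze}(v)=g_\gamma^0(v)-\psi(x).$$
The midpoint of $J_z$ belongs to two edges. In the continuous case both give $A_x=0$. In the digital case we redefine $A_x\equiv\sup h$ at the four midpoints.

Since $0\le\psi_{ze}\le L_zb$, the function determined by (13) equals $\Lambda L_zb(v)\tilde A$ for an affine $\tilde A$. At the two points $y=\xi_\gamma^1(v),\xi_\gamma^2(v)$, it satisfies $|\tilde A(y)-(1+y)|\le1/\Lambda+C_0r$. These points are at least $D$ apart. For large $\Lambda$ and small $r$, both coefficients of $\tilde A$ therefore lie in $[1/2,2]$. Hence $A_x\ge0$ on $\mathbb R_+$, with slope in $[0,2\Lambda L_z]$.

We claim that
$$h(x,y)\le A_x(y)+\psi(y),\qquad x,y\ge0. \tag{14}$$
In the digital case, this follows from (13) and $A_x,\psi\ge0$.

In the continuous case, a summand of (9) can be positive only on the box $\xi_\gamma^0((0,1))\times\xi_\gamma^j((0,1))$. These boxes are disjoint. So it suffices to dominate that summand at $(x,y)=(\xi_\gamma^0(s),\xi_\gamma^j(t))$ with $s,t\in(0,1)$. On $[0,1]$, the map $t\mapsto(A_x+\psi)(\xi_\gamma^j(t))$ has Lipschitz constant at most $Cr\Lambda L_z+L_z\le\Lambda L_z\le\lambda_\gamma^j$. At $t=s$ it equals $\lambda_\gamma^jw(s)$. It is therefore at least
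$$\lambda_\gamma^j\big(w(s)-|s-t|\big)\ge\lambda_\gamma^j\Gamma(s,t),$$
which proves (14).

Set $\varphi(x)=A_x(x)$. By (14), every martingale law satisfies
$$\mathbb E_{\mathbb Q}[h]\le\mathbb E_{\mathbb Q}[\varphi(X_1)+\psi(X_2)]. \tag{15}$$

*Step 2: Models for which the hedge is exact.* Let $\zeta$ be a function supported in $J_o$, with
$$|\zeta|\le\min_U\delta,\qquad\int\zeta(y)\,dy=\int y\,\zeta(y)\,dy=0.$$
Put $\nu=\mu_2+\zeta\,dy$. We construct a martingale coupling of $\mu_1$ and $\nu$ with equality in (15).

Define an operator on $L^\infty(J)$ by
$$(Tf)(y_z(v))=\frac p{2q}\sum_{\gamma\text{ with head }z}f(\xi_\gamma^0(v)).$$
Suppose that mass with density $f$ leaves $J$, moving from $\xi_\gamma^0(v)$ to $\xi_\gamma^1(v)$ and $\xi_\gamma^2(v)$ in the proportions $p$ and $1-p$. Then $Tf$ is the density that arrives in $J$. Since $T$ is positive and $\|T\|\le p/q$, the series $f=\sum_{n\ge0}T^n(\delta-\zeta)$ converges. By (7),
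$$f-Tf=\delta-\zeta,\qquad0\le f\le\tfrac12\min_U\rho_2.$$

Transport $\mu_1|_W$ as follows. On $J$, the density $f$ moves as just described and the density $\rho_1-f$ stays in place. From $x\in W\setminus J$, move to $x\pm D/2$ with equal probabilities. This defines a martingale transport $\mathbb Q'$. The density of its second marginal is:

- $\rho_1-f+Tf=\rho_2+\zeta$ on $J$;
- at most $2\sup f\le\rho_2$ on $W'$, by (S2) and the slope bounds;
- at most $\frac12\max_U\rho_1\le\rho_2$ on $W\pm D/2$;
- zero elsewhere.

For the third item, we take $U$ from the outset so short that $\max_U\rho_1\le2\min_U\rho_2$, which is compatible with (7).

The unused parts of $\mu_1$ and $\nu$ are thus nonnegative measures with equal mass and mean. The measures $\mathbb Q'$ and $\zeta\,dy$ have total variation $O(r)$ and are carried by $U^2$ and $U$. Hence the difference between the call functions of the unused parts equals $c_2-c_1$ off $U$ and $c_2-c_1+O(r)$ on $U$, uniformly in $\zeta$. For small $r$ it is nonnegative. Strassen's theorem then completes $\mathbb Q'$ to a martingale coupling $\mathbb Q$ of $\mu_1$ and $\nu$.

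Equality holds in (14), $\mathbb Q$-almost surely. For $x\in J$, this follows from (8) and (13). For $x\notin J$, almost surely $y\notin J$, and either $x\notin W$ or $y\notin W\cup W'$. Both sides of (14) then vanish. Therefore
$$\mathbb E_{\mathbb Q}[h]=\mu_1(\varphi)+\nu(\psi).$$
If $N>2$, Strassen's theorem extends $\mathbb Q$ to the marginals $\mu_3,\dots,\mu_N$, provided that $c_\nu\le c_3$. Taking $\zeta=0$ and using (15), we find $P_0(h)=\mu_1(\varphi)+\mu_2(\psi)$.

*Step 3: The lower bound.* Take
$$\zeta(y_o(u))=\pm c\min(1,4^n\varepsilon)\cos(2\pi2^nu),\qquad u\in[0,1].$$
On each period, its mass and first moment vanish. Hence $c_\nu-c_2$ is supported in $J_o$ and is bounded in absolute value by $cr^24^{-n}\min(1,4^n\varepsilon)\le cr^2\varepsilon$. On $J_o$, the functions $s_2$ and, if $N>2$, $c_3-c_2$ are bounded away from zero. For small $c$, Step 2 therefore yields an admissible model for $P_\varepsilon(h)$. Thus $R_h(\varepsilon)\ge\int\psi\zeta\,dy$, which is (10) for the appropriate sign.

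*Step 4: The upper bounds.* By (15) and the formula for $P_0(h)$,
$$R_h(\varepsilon)\le E_1(\varphi+\psi,\varepsilon)+E_1(\psi,\varepsilon)+E_2(\psi,\varepsilon).$$

In the continuous case, $\varphi+\psi=\sum_\gamma\lambda_\gamma^0\,w\circ(\xi_\gamma^0)^{-1}$. Its second derivative has total variation at most $C\sum_zL_z/r_z<\infty$, so it contributes $O(\varepsilon)$. On $J_z$, the $n$-th term of (4) consists of $2^n$ tents of width $2^{-n}r_z$ and height at most $p^n\bar a_{z,n}$. Its second derivative has total variation at most $8p^n\bar a_{z,n}4^n/r_z$. Estimating each term by its supremum or by Lemma 2.2(i) gives (11).

In the digital case, $\varphi+\psi$ is a step function with finitely many steps. The $n$-th term of (4) is $p^n$ times the indicator of $2^n$ intervals. Lemma 2.2(ii) gives (12). ∎

## 5 Examples

### 5.1 Contracts with Finitely Many Pieces

The four-vertex scheme (F) already breaks both single-maturity rates.

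**Theorem 5.1 (Power Rates).** *Let Assumption 2.1 hold.*

(i) *For every $\alpha\in(1/2,1)$, there is a minimum $h$ of finitely many affine functions of $(x_1,x_2)$ with $R_h(\varepsilon)\asymp\varepsilon^\alpha$.*

(ii) *For every $\alpha\in(0,1/2)$, there is a payoff $h$ with $R_h(\varepsilon)\asymp\varepsilon^\alpha$ which is a finite positive combination of digital options*
$$\mathbf 1_{\{x_1\in I,\ x_2\ge\ell(x_1)\}}\quad\text{and}\quad\mathbf 1_{\{x_1\in I,\ x_2\le\ell(x_1)\}},$$
*with compact intervals $I$ and affine strikes $\ell$.*

The payoff in (ii) is upper semicontinuous, and its variation along lines is uniformly bounded.

*Proof.* Use (F) with $p=4^{-\alpha}$, in the continuous case for (i) and the digital case for (ii). Then $\psi_z(u)=\sum_{n\ge1}p^nk(2^nu)$. In (i) we have $2p<1$, so (6) holds.

In both cases, $k(v+\frac12)=1-k(v)$ almost everywhere. The Fourier coefficients of $k$ at nonzero even frequencies therefore vanish, and
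$$\int_0^1\psi_o(u)\cos(2\pi2^nu)\,du=p^n\int_0^1k(v)\cos(2\pi v)\,dv.$$
The last integral equals $-2/\pi^2$ in (i) and $-1/\pi$ in (ii). Choosing $n$ with $4^{-n}\le\varepsilon<4^{1-n}$ in (10) gives $R_h(\varepsilon)\ge c\varepsilon^\alpha$.

Split the sums in (11) and (12) at the same $n$. As $4p>1$ in (i) and $2p>1$ in (ii), we obtain $R_h(\varepsilon)\le C\varepsilon^\alpha$.

For (i), pass to the payoff $\tilde h$ of Lemma 4.1. For (ii), note that $h$ is a finite positive combination of indicators of closed segments $S=\{x_1\in I,\ x_2=\ell(x_1)\}$, and
$$\mathbf 1_S+\mathbf 1_I(x_1)=\mathbf 1_{\{x_1\in I,\ x_2\ge\ell(x_1)\}}+\mathbf 1_{\{x_1\in I,\ x_2\le\ell(x_1)\}}.$$
By (2) and Lemma 2.2(ii), adding the terms $\mathbf 1_I(x_1)$ changes the premium by $O(\sqrt\varepsilon)=o(\varepsilon^\alpha)$. ∎

The payoff $h=-(x_1-x_0)^+$ has premium $\varepsilon s_1(x_0)$. Exponents above $1$ are excluded by the concavity of $R_h$, and exponents up to $1/2$ by Theorem 3.2. The exponents of continuous piecewise affine payoffs therefore form exactly the interval $(1/2,1]$.

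### 5.2 All Rates between Linear and Square-Root

**Definition 5.2.** A *rate* is a function $\omega:(0,1]\to(0,\infty)$ such that $\omega(\varepsilon)/\sqrt\varepsilon$ is nondecreasing and $\omega(\varepsilon)/\varepsilon$ is nonincreasing.

**Theorem 5.3 (Attainable Rates).** *Let Assumption 2.1 hold and let $\omega$ be a rate. The following are equivalent.*

(i) $\int_0^1\omega(\varepsilon)^2\varepsilon^{-2}\,d\varepsilon<\infty$.

(ii) *$R_h\asymp\omega$ for some Lipschitz payoff $h(x_1,\dots,x_N)$.*

(iii) *$R_h\asymp\omega$ for some concave Lipschitz payoff $h(x_1,x_2)$.*

Under (i), the slopes needed at the different scales are only square-summable, while the hedge must be Lipschitz. We therefore stop adding tents once the accumulated slope is large. A rounded slope takes polynomially many values at each level, so a scheme of kind (I) can record it.

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.2. Assume (i). If $\omega(\varepsilon)/\varepsilon$ is bounded, take $h=-(x_1-x_0)^+$. We may thus suppose that $\omega(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.

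Put $\omega_l=\omega(4^{-l})$ and $\Omega_l=4^l\omega_l$. Then
$$\omega_{l+1}\le\omega_l/2,\qquad\Omega_l\le\Omega_{l+1}\le2\Omega_l,\qquad\Omega_l\to\infty.$$
By (i), we can rescale $\omega$ so that $\sum_{l\ge0}4^l\omega_l^2\le1/2$.

*Step 1: Scales.* Let $l_1=1$, and let $l_{j+1}$ be the least $l\ge l_j+5$ with $\Omega_l\ge2\Omega_{l_j}$. Then $\Omega_{l_{j+1}}\le32\,\Omega_{l_j}$, so
$$\omega(\varepsilon)\le32\,\varepsilon\,\Omega_{l_j}\qquad\text{for }4^{-l_{j+1}}<\varepsilon\le4^{-l_j}. \tag{16}$$
With $\mathcal L=\{l_1,l_2,\dots\}$, we also have
$$\sum_{l\in\mathcal L}\omega_l\min(1,4^l\varepsilon)\le4\,\omega(\varepsilon),\qquad\varepsilon\in(0,1]. \tag{17}$$
Indeed, every term is at most $\omega(\varepsilon)$. Successive terms at least double while $4^l\varepsilon\le1$, and at least halve in the range $4^l\varepsilon>1$.

*Step 2: The scheme.* Let $\beta_m=2^m\omega_m\mathbf 1_{\mathcal L}(m)$, so that $\sum_m\beta_m^2\le1/2$. Let $\eta_m$ be the largest power of two not exceeding $(m+1)^{-2}$. Round $\beta_m$ down to a multiple $\tilde\beta_m$ of $\eta_m$. Then $\sum_m(\beta_m-\tilde\beta_m)\le2$.

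Given digits $e_1,e_2,\dots$, define
$$S_0=0,\qquad S_{m+1}=S_m+(-1)^{e_{m+1}}\tilde\beta_m\mathbf 1_{\{|S_m|\le1\}},\qquad\tau=\inf\{m:|S_m|>1\}.$$
The vertex reached from the root along $e_1,\dots,e_m$ is $z=(m,S_m,\tau\wedge m,e_m)$. Its weight is
$$a_z=(2p)^{-m}\beta_m\mathbf 1_{\{|S_m|\le1\}}.$$

The two successors of $z$ are determined by $z$, and they differ in their last entry. Conversely, $z$ determines its predecessor up to the digit $e_{m-1}$, because $\tau\wedge m$ shows whether the walk was stopped before step $m$. So $z$ is the head of at most two edges. Since $S_m\in\eta_m\mathbb Z\cap[-2,2]$, level $m$ has $O((m+1)^3)$ vertices. This is a scheme of kind (I).

To verify (6), fix $z$ of level $m$ and denote the digits of $u$ by $e_{m+1},e_{m+2},\dots$. With $l=m+n$, the $n$-th term of (4) has derivative
$$2(2p)^{-m}(-1)^{e_{l+1}}\beta_l\mathbf 1_{\{|S_l|\le1\}}$$
almost everywhere. With $\tilde\beta_l$ in place of $\beta_l$, this equals $2(2p)^{-m}(S_{l+1}-S_l)$, which telescopes. All partial sums of (4) thus have Lipschitz constant at most $2(2p)^{-m}(4+2)$. Hence (6) holds with $L=12$. Let $h$ be the payoff (9).

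*Step 3: The upper bound.* If $|z|=m$ and $l=m+n$, then $p^n\bar a_{z,n}\le p^{-m}\omega_l\mathbf 1_{\mathcal L}(l)$. By (17), the inner sum in (11) is at most
$$4p^{-m}\omega\big((4q)^{-m}\varepsilon\big)\le4\,(2p\sqrt q)^{-m}\,\omega(\varepsilon).$$
Since $2p\sqrt q>1$, summing over $z$ gives $R_h\le C\omega$.

*Step 4: The lower bound.* At the root,
$$\psi_o(u)=\sum_{l\in\mathcal L}\omega_l\mathbf 1_{\{|S_l|\le1\}}k(2^lu).$$
Fix $n\in\mathcal L$ and integrate against $\cos(2\pi2^nu)$.

The terms with $l<n$ are affine on each period of the cosine and contribute zero. For $l=n$, the indicator is constant on each period. Under Lebesgue measure, $S$ is a martingale with $\mathbb E[S_n^2]\le1/2$, so the indicator has mean at least $1/2$. This term therefore contributes at least $\omega_n/\pi^2$ in absolute value. The terms with $l>n$ contribute at most $\sum_{l\ge n+5}\omega_l\le\omega_n/16$.

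The integral is thus at least $\omega_n/30$ in absolute value. For $\varepsilon$ as in (16), apply (10) with $n=l_j$ to get
$$R_h(\varepsilon)\ge c\,\varepsilon\,\Omega_{l_j}\ge\frac c{32}\,\omega(\varepsilon).$$

Hence $R_h\asymp\omega$. Since $\varepsilon=o(\omega(\varepsilon))$, the concave payoff $\tilde h$ of Lemma 4.1 has the same rate. ∎

**Example 5.4.** For $\theta>0$, the function $\omega(\varepsilon)=\sqrt\varepsilon\,(2\theta+|\log\varepsilon|)^{-\theta}$ is a rate. It is attained by a concave Lipschitz payoff if $\theta>1/2$, and by no Lipschitz payoff if $\theta\le1/2$.

## 6 Conclusion

In the markets of Assumption 2.1, the linear rate of [13] extends to several maturities for convex Lipschitz payoffs. It does not extend to differences of such payoffs, where the sharp replacement is the integral condition (1). For finite portfolios of two-date digital options, no positive exponent holds for the whole class.

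Two questions remain. Our digital examples use a digital call and a digital put that both pay when $X_2$ equals their common strike, and we have not determined the rate when such ties are excluded. Also, the payoffs constructed for Example 5.4 have infinitely many pieces. We do not know whether a payoff with finitely many affine pieces can have rate $\varepsilon^{1/2+o(1)}$.

## Appendix A Technical Results and Proofs

All functions of one variable in this appendix are defined on $(0,\infty)$. We write $\operatorname{conc}$ for the concave envelope there.

**Lemma A.1.**

(i) *Let $f$ be a finite-valued supremum of functions, each of which is affine plus $L$-Lipschitz. Then $f=\chi+u$, where $\chi$ is convex and $u$ is $3L$-Lipschitz.*

(ii) *If $\chi$ is convex and $g$ is $L$-Lipschitz, then $G=\operatorname{conc}(g-\chi)+\chi$ is $L$-Lipschitz.*

*Proof.* (i) Fix $x$ and choose members of the family that nearly attain $f(x)$. The slopes of their affine parts are bounded, because $f$ is finite on both sides of $x$. A limit point $m(x)$ of these slopes satisfies
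$$f(y)\ge f(x)+m(x)(y-x)-L|y-x|,\qquad y>0.$$
For $x<y$, it follows that
$$m(x)-L\le\frac{f(y)-f(x)}{y-x}\le m(y)+L.$$
Thus $m$ is locally bounded, $f$ is locally Lipschitz, and $|f'-m|\le L$ almost everywhere. The nondecreasing function $\bar m(x)=\sup_{y\le x}m(y)$ is within $2L$ of $m$. Let $\chi$ be a primitive of $\bar m$.

(ii) The function $G$ is finite and continuous. Let $\tilde G(x)=\inf_y\{G(y)+L|x-y|\}$. It is $L$-Lipschitz and $g\le\tilde G\le G$.

At a point where $\tilde G=G$, the concave function $G-\chi$ touches $\tilde G-\chi$ from above. Near a point where $\tilde G<G$, the infimum can be restricted to $y$ outside a fixed neighborhood, so $\tilde G$ is locally concave there. Hence the continuous function $\tilde G-\chi$ is locally touched from above by an affine function at every point, and it is concave. Minimality of the envelope gives $G\le\tilde G$. ∎

*Proof of Lemma 3.1.* We use classical MOT duality [5], in the form of [13, Theorem 3.4] with zero spreads. It states that $P_0(h)$ is attained and equals the infimum of $\sum_i\mu_i(f_i)$ over continuous $f_i$ of linear growth for which
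$$\sum_{i\le N}f_i(x_i)+\sum_{i<N}\Delta_i(x_1,\dots,x_i)(x_{i+1}-x_i)\ge h(x)\quad\text{on }\mathbb R_+^N$$
with some measurable $\Delta_i$. We may assume $h(x_0,\dots,x_0)=0$.

*Step 1: Regularization.* Starting from such a superhedge and $h_N=h$, we construct $u_i,\chi_i,h_{i-1}$ for $i=N,\dots,2$. Put $\chi_{N+1}=0$. Suppose that $h_i$ is Lipschitz and is superhedged on $(0,\infty)^i$ with the static profiles $f_1,\dots,f_{i-1},f_i+\chi_{i+1}$.

Replace the last profile by the smallest function that still gives a superhedge. This function is a supremum over $x=(x_1,\dots,x_{i-1})$ of the kind in Lemma A.1(i). It therefore equals $\chi_i+u_i$, with $\chi_i$ convex and $u_i$ Lipschitz. Define
$$h_{i-1}(x)=\big[\operatorname{conc}\big(h_i(x,\cdot)-u_i-\chi_i\big)+\chi_i\big](x_{i-1}).$$
This is Lipschitz by Lemma A.1(ii) and because $\operatorname{conc}$ is a contraction for the supremum norm. Since the last trading gain is affine in $x_i$, the payoff $h_{i-1}$ is superhedged with the profiles $f_1,\dots,f_{i-2},f_{i-1}+\chi_i$. This completes the induction step. Finally, set $u_1=h_1$ and $\chi_1=0$.

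All $h_i$ and $u_i$ are $L$-Lipschitz, where $L$ depends only on $N$ and $\operatorname{Lip}(h)$. For each $i\ge2$ and each $x$, there is $\Delta\in\mathbb R$ with
$$h_i(x,y)-u_i(y)-\chi_i(y)\le h_{i-1}(x)-\chi_i(x_{i-1})+\Delta(y-x_{i-1}),\qquad y>0. \tag{18}$$
Moreover, $u_i+\chi_i-\chi_{i+1}\le f_i$. Hence the $\chi_i$ have linear growth, and
$$\mathcal C:=\sum_{i\ge1}\mu_i(u_i)+\sum_{i\ge2}\int(c_i-c_{i-1})\,d\chi_i''\le\sum_i\mu_i(f_i).$$

*Step 2: Compactness.* We can subtract affine functions from the $\chi_i$ and shift constants among the $h_i$ and $u_i$ without affecting (18) or $\mathcal C$. We thus arrange that $\chi_i\ge\chi_i(x_0)=0$ and $h_i(x_0,\dots,x_0)=0$. Then (18) gives $u_i(x_0)\ge0$.

Along a minimizing sequence, $\mathcal C$ is bounded above. Hence $u_i(x_0)$ and $\int(c_i-c_{i-1})\,d\chi_i''$ are bounded. Since $c_i>c_{i-1}$, the $\chi_i$ are locally uniformly Lipschitz. By the Arzelà–Ascoli theorem, all the functions converge locally uniformly along a subsequence.

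For fixed $x$, the numbers $\Delta$ in (18) stay bounded, so (18) passes to the limit. The integrals against $\chi_i''$ are lower semicontinuous. The limit therefore satisfies $\mathcal C\le P_0(h)$.

*Step 3: Growth.* Let $Y$ be a strictly positive martingale, with call functions $c_i^Y$. Integrate (18) against the conditional law of $Y_i$, take expectations, and sum over $i$. By Tonelli's theorem,
$$\mathbb E[h(Y)]\le\sum_{i\ge1}\mathbb E[u_i(Y_i)]+\sum_{i\ge2}\int(c_i^Y-c_{i-1}^Y)\,d\chi_i''. \tag{19}$$
For an optimizer $X$ of $P_0(h)$, the right-hand side is $\mathcal C$. Hence $\mathcal C=P_0(h)$. Conditionally on the past $x$, equality then holds in (18) at $y=X_i$ almost surely.

Let $\chi_i'$ denote the right derivative. As $\mu_i$ has no atoms, $\chi_i$ is almost surely differentiable at $X_i$. The first-order condition in (18) gives $|\chi_i'(X_i)+\Delta|\le2L$. The conditional law of $X_i$ charges both $(0,x_{i-1}]$ and $[x_{i-1},\infty)$, so monotonicity also gives $|\chi_i'(x_{i-1})+\Delta|\le2L$. Therefore
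$$|\chi_i'(X_i)-\chi_i'(X_{i-1})|\le4L\quad\text{almost surely}.$$

By (M3), the event $\{X_{i-1}\le K,\ X_i\ge2K\}$ has positive probability for all large $K$. Thus $\chi_i'(2K)-\chi_i'(K)\le4L$. In the same way, $\chi_i'(\frac1K)-\chi_i'(\frac1{2K})\le4L$ for all large $K$. It follows that $\chi_i$ is moderate.

The functions $\psi_i=u_i+\chi_i-\chi_{i+1}$ are then moderate as well. For square-integrable $Y$, inequality (19) becomes (3), and $\sum_i\mu_i(\psi_i)=\mathcal C=P_0(h)$. ∎

## References

[1] P. C. Allaart and K. Kawamura. The Takagi function: a survey. *Real Anal. Exchange* 37, 2011/12.

[2] L. Ambrosio and A. Pratelli. Existence and stability results in the $L^1$ theory of optimal transportation. In *Optimal Transportation and Applications*, Lecture Notes in Math. 1813, Springer, 2003.

[3] J. Backhoff-Veraguas and G. Pammer. Stability of martingale optimal transport and weak optimal transport. *Ann. Appl. Probab.* 32, 2022.

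[4] E. Bayraktar, S. Deng, D. Huang and D. Norgilas. Price-impact martingale optimal transport. arXiv:2611.17247, 2026.

[5] M. Beiglböck, P. Henry-Labordère and F. Penkner. Model-independent bounds for option prices: a mass transport approach. *Finance Stoch.* 17, 2013.

[6] M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.* 44, 2016.

[7] M. Beiglböck, T. Lim and J. Obłój. Dual attainment for the martingale transport problem. *Bernoulli* 25, 2019.

[8] M. Beiglböck, M. Nutz and N. Touzi. Complete duality for martingale optimal transport on the line. *Ann. Probab.* 45, 2017.

[9] H. De March. Entropic approximation for multi-dimensional martingale optimal transport. arXiv:1812.11104, 2018.

[10] J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95, 1985.

[11] S. Janson. Minimal and maximal methods of interpolation. *J. Funct. Anal.* 44, 1981.

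[12] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.

[13] B. Liang, M. Nutz, S. Sheng and V. Tissot-Daguette. Bid–ask martingale optimal transport. arXiv:2603.24605, 2026.

[14] F. Mattesini and J. Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429, 2026.

[15] M. Nutz, F. Stebegg and X. Tan. Multiperiod martingale transport. *Stochastic Process. Appl.* 130, 2020.

[16] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[17] J. Wiesel. Continuity of the martingale optimal transport problem on the real line. *Ann. Appl. Probab.* 33, 2023.
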